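\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\title{How Many External Cohorts Does a Small Cohort Need?\\
Estimand-Agnostic Weighting Without Negative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small clinical cohorts are often analyzed alongside much larger ones, in the hope that one set of weights will sharpen every summary of the small cohort and harm none. We determine when this is possible. An anchor cohort of $N_0$ subjects is exchangeable with $J$ external cohorts of $N_1>N_0$ subjects each. The estimands are all linear combinations of $M$ feature means, and the heterogeneity between cohorts has unknown effective rank $d$. For normal cohort summaries, the necessary and sufficient number of external cohorts is, up to constants,
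\[
J^*=d+\sqrt M+MN_0/N_1 .
\]
We attain it by \underline{tru}ncated \underline{s}hrinkage for \underline{t}ransfer (\textsc{Trust}), a closed-form weighting built from a truncated determinant. Once $J$ exceeds a constant multiple of $\sqrt M$, \textsc{Trust} has strictly smaller mean squared error than the anchor-only analysis, for every estimand and every exchangeable law of the cohorts. It also recovers a fraction $1-O(J^*/J)$ of the gain of oracle partial pooling for every estimand. Conversely, if $J=o(J^*)$, no procedure that avoids negative transfer can guarantee a nonvanishing fraction. Earlier estimators with both guarantees need more cohorts than features. Asymptotic versions of our guarantees hold for non-normal data under fourth-moment conditions.
\end{abstract}

\section{Introduction}\label{S:intro}

Multicenter databases often contain few patients from the population that an investigator cares about. In the eICU database \citep{pollard}, for example, \citet{guha} found 408 lung sepsis patients from the Northeastern United States and 6,558 from the three other regions. They wished to estimate many features of the small \textit{anchor cohort}, including biomarker means, correlations and contrasts by sex, with help from the \textit{external cohorts}.

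Their method, \textsc{Translate}, reweights each external cohort by a joint covariate--outcome density ratio and mixes the cohorts according to effective sample size (ESS). It has two aims. The weights should be \textit{estimand-agnostic}, so that one weighted sample serves all questions, and they should exclude \textit{negative transfer}, so that no answer is less precise than the anchor-only answer. \citet{guha} support the second aim by showing that the composite ESS eventually exceeds the anchor size. That calculation treats the density ratios as known. It leaves open whether weights learned from the data can meet both aims, and how much external data they would require.

Several lines of work bear on this question. Stein-type combinations of internal and external estimates reduce total squared error \citep{green,rosenman,wang}, and \citet{blanchard} obtain oracle guarantees in Euclidean loss for weighted averages of many cohort means. Other recent work treats shrinkage for a single target effect \citep{zhang}, the cost of adapting to unknown source biases \citep{chakraborty}, and honest intervals under specified bias bounds \citep{meng}.

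However, a smaller total error is compatible with a much larger error for an individual estimand. Protecting all linear estimands amounts to dominance under matrix quadratic loss \citep{abushanab}. The closest results to ours are those of \citet{matsudas} and \citet{matsuda}, who prove such dominance and a matrix oracle inequality for the estimator of \citet{efron}. In our terms, their cohorts have equal precision and must outnumber the features. Their theory does not exploit the fact that external cohorts are large.

We show that large external cohorts reduce the required number from order $M$, the number of features, to as little as $\sqrt M$, and no further. The full requirement is $J^*=d+\sqrt M+MN_0/N_1$. Our estimator replaces the inverse covariance matrix of empirical Bayes shrinkage by the logarithmic gradient of a truncated determinant. This polynomial satisfies exact leave-one-cohort-out identities, and its degree caps the average leverage of the cohorts however heterogeneous they are. Damping by leverage is an idea of \citet{forster}, and the elementary symmetric polynomials that we use are familiar from volume sampling \citep{deshpande}. To our knowledge, the estimator and the matching bounds are new.

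Section~\ref{S:method} develops the method in two stages: Stage~1 constructs the weights, and Stage~2 gives the guarantees and their converse. Section~\ref{S:raw} removes normality, Section~\ref{S:sepsis} returns to the sepsis study, and Section~\ref{S:discussion} discusses limitations. All proofs are given in the Supplementary Material below.

\section{\underline{Tru}ncated \underline{S}hrinkage for \underline{T}ransfer (\textsc{Trust})}\label{S:method}

The anchor cohort $s=0$ has $N_0$ subjects, and each external cohort $s=1,\ldots,J$ has $N_1>N_0$ subjects. Write
\[
N=N_0+JN_1,\qquad n=J+1,\qquad \rho=N_0/N_1,\qquad \tau=1-\rho .
\]
Let $Z$ collect a subject's covariates and outcomes. Fix features $\Phi(Z)\in\mathbb R^M$, such as moments, cross products, threshold indicators and their products with subgroup indicators. In cohort $s$ they have mean $\lambda_s$ and sample mean $\bar\Phi_s$. The estimands are all linear combinations of the entries of $\lambda_0$. Smooth functions of $\lambda_0$, such as correlations, have this form to first order.

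Let $\Sigma\succ0$ be the within-cohort covariance, treated as known in this section. Set $U_s=\sqrt{N_0}\,\Sigma^{-1/2}\bar\Phi_s$ and $\mu_s=\sqrt{N_0}\,\Sigma^{-1/2}\lambda_s$. We use the usual normal model for cohort summaries,
\begin{equation}\label{model}
U_0=\mu_0+\xi_0,\qquad U_s=\mu_s+\sqrt\rho\,\xi_s\quad(s=1,\ldots,J),
\end{equation}
where the $\xi_s$ are i.i.d.\ $\mathcal N_M(0,I)$ and independent of the means. The \textit{gain} of an estimator $\delta$ of $\mu_0$ is
\begin{equation}\label{gain}
G(\delta)=\E\bigl[(U_0-\mu_0)(U_0-\mu_0)'\bigr]-\E\bigl[(\delta-\mu_0)(\delta-\mu_0)'\bigr].
\end{equation}
The first term equals $I$. For a unit vector $v$, therefore, $v'Gv$ is the proportional reduction in mean squared error for $v'\mu_0$. No estimand suffers negative transfer exactly when $G$ is positive semidefinite, written $G\succeq0$.

\subsection{Stage 1: Constructing the weights}

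\subsubsection{Exchangeable cohorts}

Some link between the cohorts is indispensable, as the following consequence of a classical admissibility theorem shows.

\begin{proposition}\label{P:none}
If $G(\delta)\succeq0$ for every fixed $(\mu_0,\ldots,\mu_J)$, then $\delta=U_0$ almost surely.
\end{proposition}

We assume only that $(\mu_0,\ldots,\mu_J)$ is exchangeable, and the expectations in \eqref{gain} henceforth include the means. This covers i.i.d.\ draws from any distribution. It also covers any fixed list of $n$ populations from which the anchor is chosen at random. We call $\delta$ \textit{safe} if $G(\delta)\succeq0$ under every exchangeable law. Averaging over cohorts in this way follows the empirical Bayes tradition \citep{morris}.

When the expectation exists, define the heterogeneity matrix and its effective rank by
\[
T=\tfrac12\E\bigl[(\mu_0-\mu_1)(\mu_0-\mu_1)'\bigr],\qquad D(T)=\tr\{T(I+T)^{-1}\}.
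\]
Roughly, $D(T)$ counts the directions in which cohort differences exceed the anchor's sampling error. It is at most the rank of $T$, however large those differences are.

Our benchmark is \textit{oracle partial pooling}. If the $\mu_s$ are i.i.d.\ with known mean $m$ and covariance $T$, the best linear predictor $U_0-(I+T)^{-1}(U_0-m)$ has gain $(I+T)^{-1}$. For normal $\mu_s$ it is the posterior mean, so no estimator gains more for any estimand.

\subsubsection{The \textsc{Trust} weights}

For $S\succeq0$, let $e_m(S)$ be the $m$th elementary symmetric polynomial in its eigenvalues, with $e_0=1$ and $e_m=0$ for $m>M$. Then $\det(I+S)=\sum_m e_m(S)$. For $k\ge1$, define the \textit{truncated determinant} and its logarithmic gradient,
\begin{equation}\label{Fk}
F_k(S)=\sum_{m=0}^k e_m(S),\qquad \mathcal A(S)=\frac{\nabla F_k(S)}{F_k(S)},
\end{equation}
and put $F_0=1$. If $S$ has eigenvalues $\sigma=(\sigma_1,\ldots,\sigma_M)$, then $\nabla F_k(S)$ has the same eigenvectors and has eigenvalues $F_{k-1}(\sigma_{-i})$, where $\sigma_{-i}$ omits $\sigma_i$. Without truncation, $\mathcal A(S)$ would be $(I+S)^{-1}$.

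Algorithm~\ref{alg} turns this matrix into weights. The weights may be negative, and they require only the cohort means and $\Sigma$.

\begin{algorithm}[htbp]
\caption{Computation of the \textsc{Trust} Weights}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Summaries $U_0,\ldots,U_J$ and degree $k=\lceil J/8\rceil$.
\STATE \textbf{Step 1: Center and scale.} With $\bar U=J^{-1}\sum_{s\ge1}U_s$, set $x=(U_0-\bar U)/\sqrt\tau$ and $y_s=(U_s-\bar U)/\sqrt\tau$.
\STATE \textbf{Step 2: Learn the heterogeneity.} Set $S_0=J^{-1}\sum_{s\ge1}y_sy_s'$ and $A_0=\mathcal A(S_0)$.
\STATE \textbf{Step 3: Damp the transfer if the anchor is atypical.} Set
\[
q=x'A_0x-\tr A_0,\qquad \hat\varphi=\frac{n}{n+q_+},\qquad q_+=\max(q,0).
\]
\STATE \textbf{Step 4: Compute cohort proportions.} Set
\[
\gamma_s=\frac{\hat\varphi\,\{F_{k-1}(S_0)+y_s'\nabla F_{k-1}(S_0)\,x\}}{\tau J\,F_k(S_0)}\quad(s\ge1),\qquad \gamma_0=1-\sum_{s\ge1}\gamma_s .
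\]
\STATE \textbf{Output:} Weight $w_i=N\gamma_0/N_0$ for anchor subjects and $w_i=N\gamma_s/N_1$ for subjects in cohort $s\ge1$.
\end{algorithmic}
\end{algorithm}

\subsection{Stage 2: Estimating all features of the anchor cohort}

We estimate $\lambda_0$ by $N^{-1}\sum_i w_i\Phi(Z_i)$. Because $\nabla F_k(S)=F_{k-1}(S)I-S\nabla F_{k-1}(S)$ and $\sum_sy_s=0$, its standardized form is
\begin{equation}\label{est}
\hat\delta=\sum_{s=0}^J\gamma_sU_s=U_0-\tau^{-1/2}\hat\varphi A_0x .
\end{equation}
The letters $C,C_0,C_1$ denote universal constants, and $C$ may change between occurrences.

\begin{theorem}\label{T:upper}
Suppose $J\ge C_0\sqrt M$. In model \eqref{model}, under every exchangeable law of the means:
\begin{enumerate}
\item $G(\hat\delta)$ is positive definite. In particular, \textsc{Trust} is safe.
\item If $T$ is finite, then
\[
G(\hat\delta)\succeq\Bigl\{1-C\,\frac{D(T)+\sqrt M+\rho M}{J}\Bigr\}(I+T)^{-1}.
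\]
\end{enumerate}
\end{theorem}

Three features deserve comment. \textit{First}, Part~1 has no remainder term and no moment condition. It holds even when the heterogeneity has full rank $M\gg J$ and cannot be learned. \textit{Second}, the error in Part~2 is relative, so it remains informative for estimands whose oracle gain is small. The estimator uses neither $T$ nor $D(T)$. \textit{Third}, equal external sizes are only a convenience. If the external errors have any known covariances bounded by $\rho I$, adding independent noise produces \eqref{model}, and averaging $\hat\delta$ over that noise can only increase the gain.

The next theorem shows that all three terms are unavoidable. It applies to arbitrary estimators, even those allowed to inflate the anchor-only mean squared error by a fixed factor $L$.

\begin{theorem}\label{T:lower}
Let $d\in\{1,\ldots,M\}$, $J^*=d+\sqrt M+\rho M$ and $L\ge1$. Suppose that $\E[(\delta-\mu_0)(\delta-\mu_0)']\preceq LI$ whenever the means in \eqref{model} are i.i.d.
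\begin{enumerate}
\item If $G(\delta)\succeq\Gamma(I+T)^{-1}$ whenever the means are i.i.d.\ $\mathcal N_M(0,T)$ with $\operatorname{rank}T\le d$, then
$\Gamma\le C\sqrt L\,(J/J^*)^{1/8}$.
\item When all means equal zero, $M^{-1}\tr G(\delta)\le C\sqrt L\,(J/\sqrt M)^{1/4}$, whatever the value of $N_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:main}
Call $c\in(0,1)$ attainable if some safe estimator has $G\succeq c(I+T)^{-1}$ under every exchangeable law with $D(T)\le d$. Then $c$ is attainable if $J\ge CJ^*/(1-c)$ and is not attainable if $J<c^8J^*/C$. Hence the best guaranteed fraction of the oracle gain tends to one when $J/J^*\to\infty$, and to zero when $J/J^*\to0$.
\end{corollary}

The corollary is immediate from the two theorems. It separates two resources that cannot substitute for one another:
\begin{equation}\label{design}
J\gtrsim d+\sqrt M\quad\text{external cohorts},\qquad JN_1\gtrsim MN_0\quad\text{external subjects}.
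\end{equation}
The terms have distinct origins: (i) about $d$ cohorts are needed to span the directions of heterogeneity; (ii) about $MN_0$ subjects are needed to distinguish those directions from noise, as in principal component analysis \citep{paul}; and (iii) about $\sqrt M$ cohorts are needed to protect against a rare type of cohort. A type with frequency $1/J$ may be absent from the external data. If the anchor is of that type, a shift of squared length below $\sqrt M$ in an unknown direction is undetectable \citep{ingster}, and borrowing then adds about $\sqrt M/J$ to the risk of one estimand.

Part~2 of Theorem~\ref{T:lower} also limits what an ESS can promise. For identical cohorts, the ESS based on the true density ratios is $N$. Yet if $J\ll\sqrt M$, the average gain of every safe method is negligible, even as $N\to\infty$. This is the cost of being estimand-agnostic: for one prespecified feature, $J^*\le3$.

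\section{Beyond Normal Summaries}\label{S:raw}

Now let the cohort distributions $P_0,\ldots,P_J$ be exchangeable random laws. Given these, draw independent i.i.d.\ samples of sizes $N_0\ge2$ and $N_1$. Standardize the features by any fixed working covariance, and put $U_s=\sqrt{N_0}\,\bar\Phi_s$ and $\mu_s=\sqrt{N_0}\,\lambda_s$. The true covariances $\Sigma_s$ may be unknown and unequal. We measure the error of the standardization by
\[
\alpha=\E\Bigl\|n^{-1}\sum_{s=0}^J\Sigma_s-I\Bigr\|_{\rm op}.
\]
Modify Algorithm~\ref{alg} by setting $\tau=1$, allowing any degree $k\ge1$, and taking $q=x'A_0x-\tr(A_0\hat\Sigma_0)$, where $\hat\Sigma_0$ is the anchor's unbiased sample covariance.

\begin{theorem}\label{T:raw}
Suppose that, almost surely, $\E_{P_s}\{v'(\Phi-\lambda_s)\}^4\le\kappa^2|v|^4$ for all $s$ and $v$, where $\kappa\ge1$. If $\epsilon=(k+\sqrt M+\rho M)/J\le1$, the modified estimator satisfies
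\[
G(\hat\delta)\succeq\Bigl\{1-\frac{2(D(T)+\kappa\rho M)}{k}\Bigr\}_+(I+T)^{-1}
-\bigl\{2\alpha+C_\kappa(\sqrt\rho+\epsilon^{1/4})\bigr\}I ,
\]
where $C_\kappa$ depends only on $\kappa$. If $T$ is not finite, the bound holds without its first term.
\end{theorem}

Fix $\kappa$ and let $\alpha,\rho\to0$. If $\epsilon\to0$, negative transfer vanishes uniformly over estimands and over all heterogeneity in the means. If $D(T)\le d$ and $J^*\ll k\ll J$, the oracle gain is attained up to $o(1)$. Normal features form a submodel in which the $U_s$ are sufficient, so Theorem~\ref{T:lower} continues to apply when $\kappa\ge\sqrt3$. Thus $J^*$ is also the threshold for methods that use subject-level data.

\section{Implications for the Northeast Sepsis Cohort}\label{S:sepsis}

The study of \citet{guha} has $J=3$ and $N_0=408$. The means and second moments of its four outcomes give $M=14$, so $\sqrt M\approx3.7$ and $MN_0=5{,}712$. Stratifying by sex gives $M=29$, so $\sqrt M\approx5.4$ and $MN_0=11{,}832$, compared with 6,558 external patients. Neither resource in \eqref{design} is abundant.

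Our constants are unspecified, so this is only a comparison of scales, and it says nothing about the accuracy of the published estimates. Its lesson concerns design. More patients from the same three regions would address the second requirement in \eqref{design} but not the first. Borrowing for one small hospital from many other hospitals is a more favorable problem.

\section{Discussion}\label{S:discussion}

One set of learned weights can improve every linear estimand of a small cohort, and nearly match oracle partial pooling, with far fewer cohorts than features. Corollary~\ref{C:main} gives the required amount of external data up to constants, with no logarithmic gap.

The guarantees have limits. They average over which cohort is the anchor, and Proposition~\ref{P:none} shows that exact safety cannot be made conditional on the cohort means. They cover the span of the chosen features, and Theorem~\ref{T:lower} shows that a fixed number of cohorts cannot support an unlimited span. Exact dominance is proved only for normal summaries with known covariance. We have not optimized the constants or assessed the method numerically.

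Several questions remain. We do not claim that the dependence on $c$ in Corollary~\ref{C:main} is sharp. It would also be useful to know whether nonnegative weights attain the same threshold, and to construct confidence intervals whose lengths reflect the gain.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Proof of Proposition~\ref{P:none}}

Fix a coordinate $m$ and all parameters except $\mu_{0m}$. The data other than $U_{0m}$ are then an independent randomization. Suppose $\delta_m\ne U_{0m}$ with positive probability; this does not depend on the parameter, since all the laws are equivalent. By strict convexity, $(\delta_m+U_{0m})/2$ has risk below one at every $\mu_{0m}$. Averaging over the randomization contradicts the admissibility of a single normal observation for its mean under squared error \citep{blyth}. \qed

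\subsection*{S2\quad The truncated determinant}

\begin{lemma}\label{L:spec}
Let $S\succeq0$, $A=\mathcal A(S)$, $D=D(S)$ and $H=F_k(S)^{-1}\sum_{m=1}^k(m-1)\nabla e_m(S)$. Then $A\succ0$, the matrices $S,A,H$ commute, and
\[
(1-D/k)_+(I+S)^{-1}\preceq A\preceq(I+S)^{-1},\qquad
\tr(AS)\le k\wedge D,\qquad 0\preceq H\preceq(k\wedge D)A .
\]
\end{lemma}

\begin{proof}
All three matrices are diagonal in an eigenbasis of $S$. Let $X$ be a sum of independent Bernoulli variables with means $\sigma_i/(1+\sigma_i)$, and let $X_i$ omit the $i$th summand. Then $\E X=D$ and $\Pp(X=m)=e_m(S)/\det(I+S)$. Hence the $i$th eigenvalue of $A$ is
\[
a_i=\frac{1}{1+\sigma_i}\,\frac{\Pp(X_i\le k-1)}{\Pp(X\le k)}>0 .
\]
Markov's inequality gives $1-D/k\le\Pp(X_i\le k-1)\le\Pp(X\le k)\le1$, which proves the bounds on $A$. By Euler's identity for homogeneous polynomials, $\tr(AS)=\E[X\mid X\le k]$. The $i$th eigenvalue of $H$ is $a_i\E[X_i\mid X_i\le k-1]$. Both conditional means are at most $k\wedge D$.
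\end{proof}

For any vectors $Y_0,\ldots,Y_J$, let $\bar Y$ be their mean and $\bar Y_{-j}$ the mean without $Y_j$. Define
\[
u_j=Y_j-\bar Y_{-j},\quad
S_j=\frac1J\sum_{s\ne j}(Y_s-\bar Y_{-j})(Y_s-\bar Y_{-j})',\quad
S=\frac1J\sum_{s=0}^J(Y_s-\bar Y)(Y_s-\bar Y)' .
\]
Write $\av$ for the average over $j=0,\ldots,J$. Direct calculation gives
\begin{equation}\label{scatter}
S=S_j+u_ju_j'/n,\qquad \av(u_ju_j'/n)=S/J .
\end{equation}
Put $A=\mathcal A(S)$, $\beta=(k\wedge D(S))/J$, and
\[
A_j=\mathcal A(S_j),\qquad t_j=u_j'A_ju_j,\qquad \varphi_j=n/(n+t_j),\qquad B_j=\varphi_jA_j .
\]

\begin{lemma}\label{L:loo}
The following hold.
\begin{enumerate}
\item[(a)] $B_ju_j=Au_j$ and $0\preceq B_j\preceq A\preceq I$.
\item[(b)] $\av(1-\varphi_j)\le\beta$ and $\av\{(A-B_j)^2\}\preceq\av(A-B_j)\preceq\beta A$.
\item[(c)] $\av(B_ju_ju_j'B_j+B_j^2)\preceq(1+1/J+\beta)A$.
\end{enumerate}
\end{lemma}

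\begin{proof}
Write $F=F_k$. By the Cauchy--Binet formula, $e_m(\sum_iz_iz_i')$ is the sum of the Gram determinants of all $m$-element subfamilies of $(z_i)$. Thus, for any vectors $u,w$,
\begin{equation}\label{biaffine}
F(S_j+a\,uu'+b\,ww')=c_0+c_1a+c_2b+c_3ab,\qquad c_3\ge0 .
\end{equation}
In particular, $F(S_j+uu'/n)=F(S_j)+u'\nabla F(S_j)u/n$. At $u=u_j$ this gives $F(S)=F(S_j)/\varphi_j$, so $B_j=\nabla F(S_j)/F(S)$. Differentiating the same identity in $u$ gives $\nabla F(S)u_j=\nabla F(S_j)u_j$. Differentiating \eqref{biaffine} in $b$ shows that $a\mapsto\nabla F(S_j+a\,uu')$ is affine and nondecreasing in the semidefinite order. This proves (a).

By that affinity, $\nabla F(S)-\nabla F(S_j)$ equals the derivative of $\nabla F$ at $S$ in the direction $u_ju_j'/n$. These directions average to $S/J$, and $\nabla e_m$ is homogeneous of degree $m-1$. Euler's identity therefore yields
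\[
\av(A-B_j)=H/J\preceq\beta A .
\]
Since $0\preceq A-B_j\preceq I$, we have $(A-B_j)^2\preceq A-B_j$. Also $1-\varphi_j=u_j'Au_j/n$, whose average is $\tr(AS)/J\le\beta$. This proves (b).

Finally, $\av(B_ju_ju_j'B_j)=(1+1/J)ASA$ and
\[
\av B_j^2=A^2-2AH/J+\av\{(A-B_j)^2\}\preceq A^2+\beta A .
\]
Lemma~\ref{L:spec} gives $ASA+A^2\preceq A$, and (c) follows.
\end{proof}

\subsection*{S3\quad Proof of Theorem~\ref{T:upper}}

We first control the effect of the anchor's noise on the damping factor. We use Gaussian hypercontractivity: a polynomial $w$ of degree at most two in jointly normal variables satisfies $\|w\|_r\le(r-1)\|w\|_2$ for $r\ge2$ \citep[Chapter~5]{janson}.

\begin{lemma}\label{L:noise}
Fix $0\preceq A\preceq I$ and $u,b\in\mathbb R^M$. Let $x=u+\zeta$ with $\zeta\sim\mathcal N_M(0,I)$. Put $t=u'Au$, $q=x'Ax-\tr A$, $\varphi=n/(n+t)$ and $\hat\varphi=n/(n+q_+)$. If $\varepsilon=\sqrt M/n\le1$, then $\E\hat\varphi\ge(1-3\varepsilon)\varphi$ and
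\[
\E[\hat\varphi^2(b'x)^2]\le\varphi^2\bigl[(1+C\varepsilon)\{(b'u)^2+|b|^2\}+(1-\varphi)|b|^2\bigr].
\]
\end{lemma}

\begin{proof}
Write $q=t+2u'A\zeta+Q$, where $Q=\zeta'A\zeta-\tr A$ has $\E Q^2\le2M$. We have $u'A\zeta=|Au|g$ with $g$ standard normal and $|Au|^2\le t$, so $q\ge Q-g^2$. Since $\E q=t$, it follows that $\E q_+\le t+1+\sqrt{2M}\le t+3\sqrt M$. Jensen's inequality gives the first claim.

Let $w=(q-t)/(n+t)$. Then $\E w^2\le(4t+2M)/(n+t)^2\le6\varepsilon\varphi$, and so $\|w\|_8^2\le C\varepsilon\varphi$. For $w\ge-1/2$,
\[
(\hat\varphi/\varphi)^2\le(1+w)^{-2}\le1-2w+8w^2 .
\]
For $w<-1/2$, we have $(\hat\varphi/\varphi)^2\le\varphi^{-2}\le16w^4/\varphi^2$. In both cases,
\begin{equation}\label{taylor}
(\hat\varphi/\varphi)^2\le1-2w+8w^2+16w^4/\varphi^2 .
\end{equation}
Multiply by $(b'x)^2$, which has mean $m_2=(b'u)^2+|b|^2$ and $L^2$ norm at most $\sqrt3\,m_2$. By Cauchy--Schwarz, the last two terms of \eqref{taylor} contribute at most $C\varepsilon m_2$. Moreover, $\E[(q-t)(b'x)^2]=4(b'u)(u'Ab)+2b'Ab$, so
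\[
-2\E[w(b'x)^2]\le\frac{8|b'u|\,|b|\sqrt t}{n+t}\le\frac{16(b'u)^2+t|b|^2}{n+t}
\le16\varepsilon(b'u)^2+(1-\varphi)|b|^2 .\qedhere
\]
\end{proof}

\paragraph{Step 1: Stein's identity.}
Fix $v$ and condition on the means and the external summaries. The function $x\mapsto\hat\varphi\,v'A_0x$ is bounded and Lipschitz, because $\hat\varphi^2x'A_0x\le n+M$. Almost everywhere, its derivative in the direction $v$ is
\[
\hat\varphi\,v'A_0v-(2/n)\hat\varphi^2(v'A_0x)^2\,1\{q>0\}.
\]
Apply the identity $\E[(v'\xi_0)f(U_0)]=\E[\partial_vf(U_0)]$ of \citet{stein} to \eqref{est}. With $G=G(\hat\delta)$, this gives
\begin{equation}\label{stein}
\tau\,v'Gv\ge\E\bigl[2\hat\varphi\,v'A_0v-(1+4/n)\hat\varphi^2(v'A_0x)^2\bigr].
\end{equation}

\paragraph{Step 2: Restoring symmetry.}
Represent $\xi_0=\sqrt\rho\,\tilde\xi+\sqrt\tau\,\zeta$ with independent standard normal vectors. Put $Y_0=(\mu_0+\sqrt\rho\,\tilde\xi)/\sqrt\tau$ and $Y_s=U_s/\sqrt\tau$ for $s\ge1$. Then $Y_0,\ldots,Y_J$ are exchangeable and independent of $\zeta$. In the notation of Section~S2, $x=u_0+\zeta$, and $S_0$ and $A_0$ agree with Algorithm~\ref{alg}.

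Take $C_0\ge3$, so that $\varepsilon=\sqrt M/n\le1/3$. Apply Lemma~\ref{L:noise} given the $Y_s$, with matrix $A_0$ and $b=A_0v$. Since $|B_0v|^2\le v'Av$, inequality \eqref{stein} becomes
\[
\tau\,v'Gv\ge\E\Bigl[2(1-3\varepsilon)v'B_0v-(1+C\varepsilon)\bigl\{(v'B_0u_0)^2+|B_0v|^2+(1-\varphi_0)v'Av\bigr\}\Bigr].
\]
Every term is bounded, and $A$ is a symmetric function of the $Y_s$. By exchangeability, we may replace the index $0$ by an average over $j$. Lemma~\ref{L:loo} then gives
\begin{equation}\label{key}
\begin{split}
\tau G&\succeq\E\bigl[\{2(1-3\varepsilon)(1-\beta)-(1+C\varepsilon)(1+1/J+2\beta)\}A\bigr]\\
&\succeq\E[(1-4\beta-C_1\varepsilon)A].
\end{split}
\end{equation}
Truncation ensures $\beta\le k/J\le1/8+1/J$ for every realization. For large enough $C_0$, the last scalar factor in \eqref{key} is therefore at least $1/4$. Since $A\succ0$, Part~1 follows.

\paragraph{Step 3: Comparison with the oracle.}
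For any bounded random scalar $\omega$,
\begin{equation}\label{jensen}
\E[\omega^2(I+S)^{-1}]\succeq(\E\omega)^2(I+\E S)^{-1}.
\end{equation}
To see this, take expectations in $\omega^2v'(I+S)^{-1}v\ge2\omega z'v-z'(I+S)z$ and maximize over $z$.

Choose $\omega=(1-8D(S)/J-C_1\varepsilon)_+$. By \eqref{key} and Lemma~\ref{L:spec}, $\tau G\succeq\E[\omega^2(I+S)^{-1}]$. Exchangeability gives $\E S=(T+\rho I)/\tau$, so $I+\E S=(I+T)/\tau$. Hence $G\succeq(\E\omega)^2(I+T)^{-1}$. The function $D(S)=M-\tr(I+S)^{-1}$ is concave, so
\[
\E D(S)\le\tr\{(T+\rho I)(I+T)^{-1}\}\le D(T)+\rho M .
\]
Part~2 follows from $(\E\omega)^2\ge2\E\omega-1$. \qed

\subsection*{S4\quad Proof of Theorem~\ref{T:lower}}

\begin{lemma}\label{L:wishart}
Let $W$ be an $n\times n$ Wishart matrix with identity scale and $\nu\ge2n+6$ degrees of freedom. For fixed symmetric $B$, the total variation distance between the laws of $W$ and $W+B$ is at most $\|B\|_F/\sqrt{2\nu}$.
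\end{lemma}

\begin{proof}
The density $f(W)\propto(\det W)^{(\nu-n-1)/2}e^{-\tr W/2}$, extended by zero to all symmetric matrices, is continuously differentiable. The distance is thus at most $\frac12\int|\partial_Bf|=\frac12\E|R|$, where $R=\frac12\{(\nu-n-1)\tr(BW^{-1})-\tr B\}$. The inverse Wishart moments \citep{vonrosen} are
\[
\E W^{-1}=\frac{I}{\nu-n-1},\qquad
\operatorname{Var}\tr(BW^{-1})=\frac{2(\tr B)^2+2(\nu-n-1)\|B\|_F^2}{(\nu-n)(\nu-n-1)^2(\nu-n-3)} .
\]
Using $(\tr B)^2\le n\|B\|_F^2$, we obtain $\E R=0$ and $\E R^2\le2\|B\|_F^2/\nu$.
\end{proof}

Since $G\preceq I$ and $J^*\le3M$, we may assume that $J\le M/100$ and $0\le\Gamma\le1$.

\paragraph{Step 1: Reduction to cohort weights.}
Average out any randomization. Then replace $\delta$ by $\int O'\delta(OU_0,\ldots,OU_J)\,dO$, integrating over the orthogonal group and using zero where the integral is undefined. The classes of laws in the theorem are rotation invariant. By Jensen's inequality, the replacement preserves the hypotheses and does not decrease $\tr G$ at zero means. So we may take $\delta$ to be orthogonally equivariant.

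The $U_s$ are almost surely linearly independent. The reflection fixing exactly their span must fix $\delta$, so $\delta$ lies in that span. Its coefficients are invariant, and hence are functions of the Gram matrix $K=(U_s'U_r)_{s,r}$:
\[
\delta-U_0=-\eta(K)U_0+\sum_{s\ge1}\gamma_s(K)U_s .
\]
Write $\bar\eta=|\eta|\wedge1$. Under every i.i.d.\ law, the risk hypothesis gives
\begin{equation}\label{close}
\E\{v'(\delta-U_0)\}^2\le4L\qquad(|v|=1).
\end{equation}

\paragraph{Step 2: A gain requires discounting the anchor.}
Suppose the means lie in a fixed subspace of dimension at most $n$. Let $P$ project onto the orthogonal complement of the span of that subspace and $U_1,\ldots,U_J$. Then $P$ is independent of $\xi_0$, has rank at least $M-3J$, and satisfies $P(\delta-\mu_0)=(1-\eta)P\xi_0$. Since $(1-\eta)^2\ge1-2\bar\eta$, we have $\E|\delta-\mu_0|^2\ge M-3J-2\E[\bar\eta|\xi_0|^2]$. As $\E|\xi_0|^4\le3M^2$,
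\begin{equation}\label{trace}
M^{-1}\tr G\le3J/M+4(\E\bar\eta^2)^{1/2}.
\end{equation}
If the law is also one of those in Part~1, the left side is at least $\Gamma(M-n)/M\ge\Gamma/2$.

\paragraph{Step 3: The term $d$.}
Suppose $d\ge n$, and let $T$ be $\ell$ times the projection onto the first $n$ coordinates. In that coordinate subspace, choose a unit vector $e$ orthogonal to $U_1,\ldots,U_J$, as a measurable function of them. Then $e'(\delta-U_0)=-\eta\,e'U_0$ and $e'U_0\sim\mathcal N(0,1+\ell)$. Summing \eqref{close} over the $n$ coordinates gives $\E[\eta^2(e'U_0)^2]\le4Ln$. Hence $\eta\to0$ in probability as $\ell\to\infty$, and \eqref{trace} yields
\begin{equation}\label{lb1}
\Gamma\le6J/d .
\end{equation}
This bound is trivial if $d\le J$.

\paragraph{Step 4: An undetectable direction.}
Suppose all means lie on the first coordinate axis. Let $z_s$ be the first coordinate of $U_s$, let $z=(z_1,\ldots,z_J)'$, and let $K^\circ$ be the Gram matrix after $z_0$ is replaced by zero. The other coordinates contribute $\Lambda W\Lambda$ to both $K$ and $K^\circ$. Here $\Lambda=\operatorname{diag}(1,\sqrt\rho,\ldots,\sqrt\rho)$, and $W$ is Wishart with $M-1$ degrees of freedom, independent of $(z_0,z)$. Apply Lemma~\ref{L:wishart} given $(z_0,z)$, with $B=\Lambda^{-1}(K-K^\circ)\Lambda^{-1}$. The laws of $(z_0,z,K)$ and $(z_0,z,K^\circ)$ are then within total variation distance
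\[
\Delta=CM^{-1/2}\,\E\bigl[z_0^2+\rho^{-1/2}|z_0|\,|z|\bigr].
\]

Suppose also that $z_0\sim\mathcal N(0,1+\ell)$ is independent of $z$, and that the first coordinate of $\delta-U_0$ has second moment at most $a$. That coordinate has the form $h(z,K)-\eta(K)z_0$. Therefore
\[
\E\bigl[1\wedge\ell^{-1}\{h(z,K^\circ)-\eta(K^\circ)z_0\}^2\bigr]\le a/\ell+\Delta .
\]
Now $z_0$ is independent of $(z,K^\circ)$, and each of the events $z_0\ge\sqrt\ell$ and $z_0\le-\sqrt\ell$ has probability at least $1/8$. Given $(z,K^\circ)$, on at least one of them $|h-\eta z_0|\ge|\eta|\sqrt\ell$. Thus
\begin{equation}\label{blind}
\E\bar\eta(K^\circ)^2\le8(a/\ell+\Delta).
\end{equation}

\paragraph{Step 5: The term $\rho M$.}
Let $\Pi_\ell$ be the normal law on the first axis with mean zero and variance $\ell$. Suppose $J\le\rho M$, and draw the means from $\Pi_\ell$ with $\ell=(\rho M/J)^{1/4}\ge1$. We may take $a=4L$, and $\Delta\le C\ell\sqrt{J/(\rho M)}=C/\ell$. By \eqref{blind}, $\E\bar\eta(K)^2\le32L/\ell+9\Delta\le CL/\ell$. Then \eqref{trace} gives
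\begin{equation}\label{lb2}
\Gamma\le C\sqrt L\,\{J/(\rho M)\}^{1/8},
\end{equation}
which is trivial if $J>\rho M$.

\paragraph{Step 6: The term $\sqrt M$.}
We may suppose $J\le\sqrt M$. Put $\ell=(J\sqrt M)^{1/2}\ge J$. Draw each mean independently from $\Pi_\ell$ with probability $1/n$, and otherwise set it to zero. The event that only the anchor is drawn from $\Pi_\ell$ has probability $n^{-1}(1-1/n)^{n-1}\ge1/(3n)$.

Conditionally on this event, \eqref{close} shows that Step~4 applies with $a=12Ln$. Here $z\sim\mathcal N_J(0,\rho I)$, so $\Delta\le C\ell/\sqrt M$. Hence
\[
\E\bar\eta(K^\circ)^2\le CL\,(J/\sqrt M)^{1/2}.
\]
When all means are zero, $K^\circ$ has this same law, and $\Delta\le C\sqrt{J/M}$. The last display therefore also holds for $\bar\eta(K)$ at zero means. Now \eqref{trace} proves Part~2 and gives $\Gamma\le C\sqrt L\,(J/\sqrt M)^{1/4}$. Since one of $d$, $\rho M$ and $\sqrt M$ is at least $J^*/3$, this bound together with \eqref{lb1} and \eqref{lb2} proves Part~1. \qed

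\subsection*{S5\quad Proof of Theorem~\ref{T:raw}}

In this section $C$ may depend on $\kappa$. Note that $\Sigma_s\preceq\kappa I$. Let $\xi=U_0-\mu_0$. For the proof only, draw a new sample of size $N_1$ from $P_0$, and let $Y_0=\mu_0+\tilde\xi$ be $\sqrt{N_0}$ times its feature mean. Put $Y_s=U_s$ for $s\ge1$. The pairs $(P_s,Y_s)$ are exchangeable, and we use the notation of Section~S2.

Let $\E_*$ and $\Pp_*$ condition on all the $P_s$ and the external samples. Fix a unit vector $v$ and define the conditionally constant quantities
\[
u=\mu_0-\bar U,\qquad t=u'A_0u,\qquad \varphi=n/(n+t),\qquad b=A_0v .
\]
Then $x=u+\xi$, $u_0=u+\tilde\xi$ and $|b|\le1$.

\paragraph{Step 1: The damping factors.}
For every vector $z$, we have $\E_*(z'\xi)^4\le3\kappa^2|z|^4$ and $\E_*(z'\tilde\xi)^4\le3\kappa^2\rho^2|z|^4$. With $r_i=\Phi(Z_i)-\lambda_0$ for anchor subjects,
\[
q=t+2u'A_0\xi+Q,\qquad Q=\frac1{N_0-1}\sum_{i\ne l}r_i'A_0r_l,\qquad \E_*Q^2\le4\kappa^2M .
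\]
Similarly, $t_0=t+2u'A_0\tilde\xi+\tilde\xi'A_0\tilde\xi$, with $\E_*(\tilde\xi'A_0\tilde\xi)^2\le3\kappa^2\rho^2M^2$. In both expansions the linear term has fourth moment at most $Ct^2$, and the last term has second moment at most $C\epsilon^2n^2$.

Let $w=(q-t)/(n+t)$. Since $1/n\le\epsilon\le1$, we have $\E_*w^2\le C\epsilon$. Markov's inequality gives
\[
\Pp_*(|w|>1/2)\le\frac{Ct^2}{(n+t)^4}+\frac{C\epsilon^2n^2}{(n+t)^2}\le C\epsilon\varphi^2 .
\]
If $|w|\le1/2$, then $|\hat\varphi-\varphi|\le2\varphi|w|$; in any case $|\hat\varphi-\varphi|\le1$. Hence $\E_*(\hat\varphi-\varphi)^2\le C\epsilon\varphi^2$. The same argument applies to $\varphi_0$. Also, Jensen's inequality gives $\E_*\varphi_0\ge n/(n+t+\kappa\rho M)\ge\varphi/(1+\kappa)$. Therefore
\begin{equation}\label{damp}
\E_*(\hat\varphi-\varphi_0)^4\le\E_*(\hat\varphi-\varphi_0)^2\le C\epsilon\,\E_*\varphi_0^2 .
\end{equation}

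\paragraph{Step 2: The error.}
By Lemma~\ref{L:loo}(a),
\[
v'(\hat\delta-\mu_0)=\{v'(I-A)\xi-v'Au_0\}+v'(A-B_0)\xi+\varphi_0b'\tilde\xi-(\hat\varphi-\varphi_0)b'\xi-(\hat\varphi-\varphi_0)b'u .
\]
Given all the pairs $(P_s,Y_s)$, the vector $\xi$ has mean zero and covariance $\Sigma_0$. By exchangeability and \eqref{scatter}, the term in braces has second moment
\[
\E\bigl[v'\{(I-A)(\av\Sigma_j)(I-A)+(1+1/J)ASA\}v\bigr]\le1-\E[v'Av]+\alpha+1/J ,
\]
where we used $A^2+ASA\preceq A$.

The next three terms have second moments at most $\kappa k/J$, $\kappa\rho$ and $C\sqrt\epsilon$. These bounds follow, respectively, from Lemma~\ref{L:loo}(b), from $\varphi_0\le1$, and from \eqref{damp} with Cauchy--Schwarz. By \eqref{damp}, the last term has second moment at most
\[
C\epsilon\,\E(\varphi_0b'u)^2=C\epsilon\,\E(v'Au_0-\varphi_0b'\tilde\xi)^2\le C\epsilon .
\]
The anchor-only risk is $\E\Sigma_0\succeq(1-\alpha)I$, and $\alpha\le\kappa$. Minkowski's inequality now yields
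\[
G(\hat\delta)\succeq\E A-\{2\alpha+C(\sqrt\rho+\epsilon^{1/4})\}I .
\]
As $A\succ0$, this proves the claim when $T$ is not finite.

\paragraph{Step 3: Comparison with the oracle.}
If $T$ is finite, then $\E S\preceq T+\kappa\rho I$. Consequently,
\[
\E D(S)\le D(T)+\kappa\rho M,\qquad (I+\E S)^{-1}\succeq(I+T)^{-1}-\kappa\rho I .
\]
Lemma~\ref{L:spec} and \eqref{jensen}, with $\omega=(1-D(S)/k)_+$, give
\[
\E A\succeq\{1-2(D(T)+\kappa\rho M)/k\}_+(I+T)^{-1}-\kappa\rho I .
\]
Substituting this into the bound of Step~2 completes the proof. \qed

\end{document}
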